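# Near-Optimal Regret for Stochastic Submodular Minimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an unknown submodular function on $n$ elements when the learner sees only a noisy value of the set it selects. We give a polynomial-time algorithm with expected cumulative regret $\tilde{\mathcal O}(n\sqrt T)$ over a horizon $T$. This matches the lower bound up to logarithmic factors and improves on the $\tilde{\mathcal O}(n^{3/2}\sqrt T)$ bound obtained through bandit convex optimization. It follows that $\tilde\Theta(n^2/\epsilon^2)$ noisy evaluations are necessary and sufficient to find an $\epsilon$-optimal set, which closes the gap left by Ito (2019). The algorithm explores by randomly recombining its own past actions. Using a theorem of Razborov on submodular complexity measures, we charge the cost of this exploration to the regret of those actions.

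## 1 Introduction

Submodular minimization arises in image segmentation, clustering and price optimization. Often the objective is unknown, and a set can be assessed only by selecting it and observing a random loss. This is a combinatorial bandit problem with $2^n$ actions and a non-linear mean loss. Since the offline problem is solvable exactly in polynomial time, the learner can be compared with the true optimum.

Feedback has a large effect on what is known. If each random loss function is itself submodular and can be evaluated at two sets, the optimal error after $T$ rounds is $\Theta(n/\sqrt T)$ (Ito, 2019). With one noisy value per round, known as bandit feedback, Ito proved an upper bound of $\mathcal O(n^{3/2}/\sqrt T)$ and a lower bound of $\Omega(n/\sqrt T)$. The same factor of $\sqrt n$ separates the bounds for cumulative regret. The lower bound already holds for linear losses, so the question is whether submodular losses are harder to learn than linear ones.

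The difficulty lies in exploration. To estimate a gradient from a single value, the learner must perturb its action. Small perturbations give noisy estimates. Large perturbations can be expensive, because separating two strongly coupled elements may incur a large loss, and the learner does not know which elements are coupled.

In this work, past actions determine the perturbation. Groups of elements that those actions often separate are perturbed independently and strongly. We show that this is cheap for every submodular function, provided the past actions were cheap. Elements that are rarely separated receive only weak relative perturbations. However, their coordinates in the learner's iterate are then close on average, and a regularizer with high curvature between close coordinates absorbs the extra noise.

Our contributions are as follows.

**1.** We prove that recombining near-optimal sets increases their total suboptimality by a factor of at most $\mathcal O(\log n)$.

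**2.** We give a polynomial-time algorithm with expected regret $\mathcal O(n\sqrt T\log^4(nT))$. The minimax regret is therefore $\tilde\Theta(\min\{T,n\sqrt T\})$, as for linear losses.

**3.** We deduce the sample complexity of noisy submodular minimization up to logarithmic factors. We also show that the algorithm tolerates an unknown amount of adversarial drift in the objective.

Section 2 reviews related work and Section 3 states the problem. Section 4 proves the recombination bound. Section 5 presents the algorithm and its guarantee, and Section 6 gives the applications. The regret analysis is in Appendix A.

## 2 Related Work

| Criterion | Lower bound | Our bound | Best prior bounds |
|---|---|---|---|
| Cumulative regret | $\Omega(n\sqrt T)$ † | $\tilde{\mathcal O}(n\sqrt T)$ | $\tilde{\mathcal O}(n^{3/2}\sqrt T)$ ‡, $\mathcal O(nT^{2/3})$ § |
| Optimization error | $\Omega(n/\sqrt T)$ † | $\tilde{\mathcal O}(n/\sqrt T)$ | $\mathcal O(n^{3/2}/\sqrt T)$ † |

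*Table 1: Stochastic submodular minimization with one noisy value per round, for $T\ge n^2$. The tilde suppresses factors logarithmic in $n$ and $T$. Sources: † Ito (2019), ‡ Fokkema et al. (2024), § Hazan and Kale (2012).*

**Submodular minimization with limited feedback.** Hazan and Kale (2012) introduced the online problem, and their regret bound holds for adversarial losses. The work closest to ours is Ito (2019), discussed above. Blais et al. (2019) and El Halabi and Jegelka (2020) analyze offline minimization with inexact value oracles. Farzin et al. (2026) study dynamic regret under bandit feedback.

**Bandit convex optimization.** The Lovász extension turns our problem into a convex bandit problem on the cube. Fokkema et al. (2024) obtain $\tilde{\mathcal O}(n^{3/2}\sqrt T)$ regret for stochastic convex bandits in dimension $n$, and Bakhtiari et al. (2026) obtain that rate for adversarial losses. Rajaraman and Han (2026) prove a lower bound of $\Omega(n^{4/3}\sqrt T)$ for stochastic convex bandits on the ball when $T\ge n^{10/3}$. Our rate therefore cannot follow from a guarantee that holds for all convex bandit problems.

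**Techniques.** Razborov (1992) showed that submodular complexity measures cannot prove superlinear lower bounds on formula size. Lemma 3 is his theorem, with his proof, in the form we need. Estimating the gradient of a smoothed loss from one value follows Flaxman et al. (2005). Our scalar regularizer is a variant of the hyperbolic entropy of Ghai et al. (2020). Lemma 9 is a version of the smaller-half argument for partition refinement (Hopcroft, 1971).

## 3 Problem Statement

Let $\Omega$ be a ground set of $n\ge2$ elements and let $T\ge4$ be the horizon. The unknown function $f:2^\Omega\to[0,1]$ is submodular:
$$f(S\cup S')+f(S\cap S')\le f(S)+f(S')\quad\text{for all }S,S'\subseteq\Omega .$$
At time $t$ the learner selects $S_t\subseteq\Omega$ and observes $Y_t\in[0,1]$. Conditioned on the past and on the learner's random choices so far, $Y_t$ has mean $f(S_t)$.

Fix a minimizer $S^*$ of $f$ and write $\Delta(S)=f(S)-f(S^*)$. This gap function is non-negative and submodular. The expected cumulative regret is
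$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Delta(S_t).$$

For a vector $X$, write $\{X>\theta\}=\{i\in\Omega:X_i>\theta\}$. For $X\in[0,w]^\Omega$, define
$$I_w(X)=\int_0^w\Delta(\{X>\theta\})\,d\theta .$$
Thus $I_w(X)/w$ is the expected gap of a set obtained by thresholding $X$ uniformly at random. Standard properties of $I_w$ are listed in Appendix B.

## 4 Recombining Near-Optimal Sets

In this section, we identify a large family of perturbations that are safe once some good sets are known. Let $r=\lceil2\log_2n\rceil$ and $\kappa=4r+1$.

**Definition 1 (Atoms).** Let $S_1,\dots,S_m$ be subsets of $\Omega$ and let $A=\sum_s\mathbf 1_{S_s}$. Two elements lie in the same *atom* if every $S_s$ contains both or neither. An atom is *free* if $0<A_i<m$ for its elements $i$.

**Theorem 2 (Recombination).** *Let $R\in[-\frac12,\frac12]^\Omega$ be constant on each atom and zero outside the free atoms. Then $A+R\in[0,m]^\Omega$ and*
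$$I_m(A+R)\le\kappa\sum_{s=1}^m\Delta(S_s).$$

There can be as many as $n$ free atoms even when $m=\mathcal O(\log n)$, and $R$ may be chosen separately on each. We first prove the following lemma.

**Lemma 3 (Razborov, 1992).** *Let $\mu$ be a non-negative submodular function on the subsets of a finite set $V$, and let $Z_1,\dots,Z_r\subseteq V$. Every union $B$ of atoms of $Z_1,\dots,Z_r$ satisfies*
$$\mu(B)\le2\sum_{j=1}^r\big(\mu(Z_j)+\mu(V\setminus Z_j)\big).$$

*Proof.* Complements are taken in $V$. By non-negativity and submodularity, both $\mu(E\cup E')$ and $\mu(E\cap E')$ are at most $\mu(E)+\mu(E')$.

Let $a_j$ be the expectation of $\mu$ on a uniformly random union of atoms of $Z_1,\dots,Z_j$. Since $\mu(\emptyset)+\mu(V)\le\mu(Z_1)+\mu(Z_1^c)$, we have $2a_1\le\mu(Z_1)+\mu(Z_1^c)$.

Let $E,E'$ be independent random unions at stage $j$, and let $Z=Z_{j+1}$. The set
$$(E\cap Z)\cup(E'\cap Z^c)=(E\cup Z^c)\cap(E'\cup Z)$$
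is a uniformly random union at stage $j+1$. We bound its value once through each expression and add the results. Since $E$ and $E'$ have the same law,
$$
\begin{aligned}
2a_{j+1}&\le\mathbb E[\mu(E\cap Z)+\mu(E\cup Z)]+\mathbb E[\mu(E\cap Z^c)+\mu(E\cup Z^c)]\\
&\le2a_j+\mu(Z)+\mu(Z^c).
\end{aligned}
$$
Hence $2a_r\le\sum_j(\mu(Z_j)+\mu(Z_j^c))$.

Finally, let $E$ be uniform at stage $r$ and put $E''=E\triangle B$. The sets $E$, $E''$ and their complements are each uniform, and $B=(E\setminus E'')\cup(E''\setminus E)$. So $\mu(B)\le4a_r$. ∎

Lemma 3 requires complements to be cheap, while the complement of a near-minimizer can be very expensive. We get around this by working inside each level of $A$, where parities of the sets $S_s$ and their complements are both cheap on average.

*Proof of Theorem 2.* Assume $m\ge1$, as otherwise there is nothing to prove. Let $\Gamma=\sum_s\Delta(S_s)$ and $U_a=\{A\ge a\}$. For $1\le a<m$, define
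$$V_a=\{A=a\},\qquad\mu_a(B)=\Delta(U_{a+1}\cup B)\quad\text{for }B\subseteq V_a .$$
Each $\mu_a$ is non-negative and submodular.

**Step 1: parities.** For $J\subseteq\{1,\dots,m\}$, let $A_J=\sum_{s\in J}\mathbf 1_{S_s}$, and let $Z$ be the set on which $A_J$ is odd. With $b$ ranging over $1,\dots,|J|$,
$$A+\mathbf 1_Z=2\sum_{b\text{ odd}}\mathbf 1_{\{A_J\ge b\}}+\sum_{s\notin J}\mathbf 1_{S_s},\qquad A-\mathbf 1_Z=2\sum_{b\text{ even}}\mathbf 1_{\{A_J\ge b\}}+\sum_{s\notin J}\mathbf 1_{S_s}.$$
Counting multiplicity, these are sums of at least $m$ and at least $m-1$ indicator vectors, respectively. By Fact 2 applied to $A_J$, the gaps of all the sets in both sums add up to at most $2\Gamma$.

For $1\le a<m$,
$$\{A+\mathbf 1_Z\ge a+1\}=U_{a+1}\cup(V_a\cap Z),\qquad\{A-\mathbf 1_Z\ge a\}=U_{a+1}\cup(V_a\setminus Z).$$
Applying Fact 2 to each of the two sums and dropping non-negative terms gives
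$$\sum_{a=1}^{m-1}\big(\mu_a(V_a\cap Z)+\mu_a(V_a\setminus Z)\big)\le2\Gamma.\tag{1}$$

**Step 2: unions of atoms.** For uniformly random $J$, the set $Z$ is a union of atoms and separates any two distinct atoms with probability $1/2$. Since $\binom n22^{-r}<1$, some $r$ choices of $J$ together separate all pairs of atoms. Apply Lemma 3 in each $V_a$ with these $r$ sets, and sum using (1):
$$\sum_{a=1}^{m-1}\max_B\mu_a(B)\le4r\Gamma,\tag{2}$$
where $B$ ranges over unions of atoms contained in $V_a$.

**Step 3: level sets.** The bound $0\le A+R\le m$ follows from the definition of free atoms. For $1\le a<m$ and $|\theta-a|<\frac12$, the set $\{A+R>\theta\}$ has the form $U_{a+1}\cup B$ with $B$ as in (2). For $\theta\in(0,\frac12)$ it is $U_1$, and for $\theta\in(m-\frac12,m)$ it is $U_m$. By Fact 2, these two end intervals contribute at most $\Gamma$. The integral is therefore at most $(4r+1)\Gamma$. ∎

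## 5 MS-MD Algorithm: Exploring with Past Actions

We now present *Memory-Smoothed Mirror Descent* (MS-MD). Set
$$L=\lceil\log_2T\rceil,\qquad H=2+\ln n,\qquad\Lambda=\ln(nLT),\qquad\tau=\sqrt{\kappa\Lambda T}.$$
Let $K$ be the smallest non-negative integer with $2^K\ge T/(L\tau)$. For scales $k=0,\dots,K$, set
$$\beta_k=\frac{2^{-k}}{2\kappa L},\qquad\sigma_k=\frac{\beta_k}{2\Lambda},\qquad p_k=\frac{2^k}T.$$
The step size is $\eta=\sigma_K$, and $\delta=2^{-K}$.

**Memory.** For each $k<K$, the algorithm keeps a list $\mathcal M_k$ that contains each past action with probability $p_k$. The lists are nested: $\mathcal M_0\subseteq\dots\subseteq\mathcal M_{K-1}$. Let $m_k=|\mathcal M_k|$ and $A_k=\sum_{S\in\mathcal M_k}\mathbf 1_S$. At the finest scale, put $m_K=1$ and $A_K=\frac12\mathbf 1_\Omega$.

**Partitions.** Add two *anchors* to $\Omega$: an element $\bot$ regarded as outside every action, and an element $\top$ regarded as inside every action. For $0\le k<K$, let $\mathcal P_k$ be the partition of $\Omega\cup\{\bot,\top\}$ into atoms of $\mathcal M_k$. Let $\mathcal P_{-1}$ have a single part, and let $\mathcal P_K$ consist of singletons. Each $\mathcal P_k$ refines $\mathcal P_{k-1}$. A part is *free* if it contains no anchor, which agrees with Definition 1.

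For $i\in\Omega$ in the part $C\in\mathcal P_k$, define the *reference set*
$$Q_k(i)=\begin{cases}C&\text{if }C\text{ is free},\\ C\cap\{\bot,\top\}&\text{otherwise.}\end{cases}$$
Let $\Pi_k$ be the orthogonal projection of $\mathbb R^\Omega$ onto the span of the indicators of the free parts of $\mathcal P_k$. With the convention $u_\bot=u_\top=0$,
$$(\Pi_ku)_i=\operatorname*{avg}_{j\in Q_k(i)}u_j.\tag{3}$$

**Regularizer.** Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(z)=1/(|z|+\delta)$. For $x\in[0,1]^\Omega$, extended by $x_\bot=0$ and $x_\top=1$, let
$$\Phi_t(x)=\sum_{k=0}^K\sum_{i\in\Omega}\operatorname*{avg}_{j\in Q_{k-1}(i)}\varphi(x_i-x_j),$$
using the partitions at the start of round $t$. Let $D_t$ be the Bregman divergence of $\Phi_t$.

---

**Algorithm 1: MS-MD**

Start with empty lists and $x_1=\frac12\mathbf 1_\Omega$. For $t=1,\dots,T$:

1. **Perturb.** For each $0\le k\le K$ and each free $C\in\mathcal P_k$, independently draw $\zeta_{k,C}$ with density $\rho(z)=\frac12e^{-|z|}$. Set
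$$X_t=x_t+\sum_{k=0}^K\Big(\beta_kA_k+\sigma_k\sum_{C\in\mathcal P_k\text{ free}}\zeta_{k,C}\mathbf 1_C\Big),\qquad w_t=1+\sum_{k=0}^K\beta_km_k .$$

2. **Play.** Draw $\theta_t$ uniformly from $[0,w_t]$, play $S_t=\{X_t>\theta_t\}$, and observe $Y_t$.

3. **Estimate.** For each $(k,C)$ above, let $a<b$ be the endpoints, possibly infinite, of the interval of values of $\zeta_{k,C}$ that give the same $S_t$ when all other draws are fixed. Set
$$s_{k,C}=\frac{\rho(a)-\rho(b)}{\sigma_k\int_a^b\rho(z)\,dz},\qquad h^k=Y_t\sum_{C\in\mathcal P_k\text{ free}}\frac{s_{k,C}}{|C|}\mathbf 1_C,\qquad\hat g_t=\sum_{k=0}^K\big(h^k-\Pi_{k-1}h^k\big).$$

4. **Update.** Set $x_{t+1}=\arg\min_{x\in[0,1]^\Omega}\{\eta\langle\hat g_t,x\rangle+D_t(x,x_t)\}$.

5. **Remember.** Draw $\xi_t$ uniformly from $[0,1]$. Append $S_t$ to $\mathcal M_k$ for every $k<K$ with $\xi_t\le p_k$.

---

**Theorem 4.** *For the problem in Section 3, MS-MD satisfies*
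$$\mathcal R_T\le120\,L^2H\,n\sqrt{\kappa\Lambda T}=\mathcal O\big(n\sqrt T\log^4(nT)\big).$$

Appendix A gives the full proof, which has three main steps.

First, by Theorem 2 the perturbation at scale $k$ costs at most $\kappa\beta_k\sum_{S\in\mathcal M_k}\Delta(S)$ per round. Summed over rounds and scales, this is at most $\mathcal R_T/2$ in expectation. Up to lower-order terms,
$$\mathcal R_T\le\underbrace{\mathbb E\sum_t\langle\hat g_t,x_t-\mathbf 1_{S^*}\rangle}_{\text{mirror descent}}+\underbrace{\tfrac12\mathcal R_T}_{\text{exploration}}.$$

Second, the entries of $h^k$ have second moment $\tilde{\mathcal O}(2^k)$. In the mirror descent bound, they are weighted by distances $|x_{t,i}-x_{t,j}|$ within parts of $\mathcal P_{k-1}$. When these distances are large, the played set is likely to split those parts, and it is stored with probability $p_{k-1}$. A partition can undergo only a limited amount of splitting, so the distances average $\tilde{\mathcal O}(2^{-k})$. The two factors cancel.

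Third, the same limit on splitting bounds the cost of changing the regularizer. The mirror descent term is then $\tilde{\mathcal O}(n/\eta+\eta nT)$.

**Lower bounds.** Every algorithm has regret $\Omega(\min\{T,n\sqrt T\})$ on some instance. This is the known bound in Table 1, and Appendix C includes the standard argument for our feedback model. Theorem 4 is thus optimal up to logarithmic factors.

**Remark.** If $T$ is unknown, one can restart with horizons $4,8,16,\dots$. Gaps are non-negative, so the final incomplete run costs no more than a complete one. The bound changes by a constant factor.

## 6 Applications

### 6.1 Minimization with a Noisy Evaluation Oracle

In the problem of Ito (2019), only the set returned at the end is assessed. Returning a uniformly random one of the played sets gives expected error $\mathcal R_T/T$. Theorem 4 and Appendix C give the following.

**Corollary 5.** *With $T\ge n^2$ noisy evaluations, the minimax expected error of submodular minimization is $\tilde\Theta(n/\sqrt T)$. Equivalently, for $\epsilon$ below an absolute constant, $\tilde\Theta(n^2/\epsilon^2)$ evaluations are necessary and sufficient for expected error $\epsilon$.*

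One value per round therefore achieves, up to logarithms, the rate Ito obtained from two evaluations of the same random submodular function.

### 6.2 Objectives with Adversarial Drift

Suppose $Y_t$ has conditional mean $f_t(S_t)$, where an adversary chooses the submodular function $f_t:2^\Omega\to[0,1]$ after seeing the first $t-1$ rounds. Let $c_t=\max_S|f_t(S)-f(S)|$ and $\mathcal C=\mathbb E\sum_tc_t$. Regret is still measured with $f$.

**Theorem 6.** *Without knowing $\mathcal C$, MS-MD satisfies $\mathcal R_T\le120L^2Hn\sqrt{\kappa\Lambda T}+4\mathcal C$.*

**Storage and Per-Round Time Complexities.** The lists enter the algorithm only through $A_k$, $m_k$ and $\mathcal P_k$, so $\mathcal O(n\log T)$ numbers are kept between rounds. All steps except the update take $\mathcal O(n\log T)$ arithmetic operations. The update is an explicit strongly convex program over the cube. It suffices to find its solution to accuracy $T^{-2}$ in each coordinate (see the remark after Lemma 11), which takes time polynomial in $n$ and $\log T$.

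## 7 Conclusions

Up to logarithmic factors, stochastic submodular minimization with bandit feedback has the same minimax regret and sample complexity as its linear special case, and a polynomial-time algorithm attains both. We have not optimized the logarithmic factors. The analysis relies on good past actions remaining good, so it does not cover arbitrary adversarial loss sequences.

## References

- A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- E. Blais, C. Canonne, T. Eden, A. Levi and D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. *ACM Transactions on Computation Theory*, 2019.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- M. El Halabi and S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. *ICML*, 2020.
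- A. A. Farzin, P. Braun and I. Shames. Bandit online submodular minimisation using zeroth-order oracles. arXiv:2611.22130, 2026.
- A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.
- U. Ghai, E. Hazan and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.
- E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 13:2903–2922, 2012.
- J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, 1971.
- S. Ito. Submodular function minimization with noisy evaluation oracle. *NeurIPS*, 2019.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
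- N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 1992.

## Appendix A: Proof for Regret of MS-MD

### A.1 Overview and Notation

We prove Theorem 6. Theorem 4 is the case $f_t=f$.

If $K=0$, then $\mathcal R_T\le T\le L\tau$ and we are done. So assume $K\ge1$. Then $T/(L\tau)\le2^K<2T/(L\tau)$, which gives
$$2^K\le\sqrt T,\qquad K+1\le L,\qquad\frac1{8\tau}\le\eta\le\frac1{4\tau},\qquad T\beta_K\le\tau.\tag{4}$$

Let $v=\mathbf 1_{S^*}$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $f_t$ and on everything before round $t$. Lists, partitions and reference sets are those at the start of the round under discussion. The sequence $w_t$ is non-decreasing, and
$$\mathbb E\,w_{T+1}=1+\beta_K+\frac K{2\kappa L}\le2.\tag{5}$$

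### A.2 The Clean Event

Let $\mathcal E_t$ be the event that $|\zeta_{k,C}|<\Lambda$ for all draws in round $t$. There are at most $nL$ draws, so $\mathbb P_t(\mathcal E_t)\ge1-1/T\ge3/4$. On this event,
$$X_t=x_t+\sum_{k=0}^K\beta_k(A_k+R_k),\tag{6}$$
where $R_k\in(-\frac12,\frac12)^\Omega$ is constant on the parts of $\mathcal P_k$ and zero outside the free parts. We have $A_k+R_k\in[0,m_k]^\Omega$ for $k<K$, and $A_K+R_K\in(0,1)^\Omega$. Hence $X_t\in(0,w_t)^\Omega$.

### A.3 The Gradient Estimate

Let $F_t(x)$ be the conditional expectation of $f_t(S_t)$ when $x$ replaces $x_t$ in step 1.

The map $X\mapsto\int_0^{w_t}f_t(\{X>\theta\})\,d\theta$ is Lipschitz on $\mathbb R^\Omega$. Almost everywhere, its $i$-th partial derivative is $y_i(X)\mathbf 1\{0<X_i<w_t\}$, where $y(X)$ is the greedy vector of $f_t$ (Fact 1). The noise at scale $K$ gives $X_t$ a density. By dominated convergence, $F_t$ is differentiable and
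$$\partial_iF_t(x_t)=\frac1{w_t}\mathbb E_t\big[y_i(X_t)\mathbf 1\{0<X_{t,i}<w_t\}\big].\tag{7}$$

**Lemma 7.** *We have $\mathbb E_t\hat g_t=\nabla F_t(x_t)$. For all $k$ and $i$, $|h_i^k|\le1/\sigma_k$ and $\mathbb E_t(h_i^k)^2\le2/\sigma_k$.*

*Proof.* Fix a free $C\in\mathcal P_k$, and write $\zeta=\zeta_{k,C}$ and $s=s_{k,C}$. Condition on $\theta_t$ and the other noise variables. An element $i\in C$ is played exactly when $\zeta>z_i$, where $z_i=(\theta_t-X_i')/\sigma_k$ and $X'=X_t-\sigma_k\zeta\mathbf 1_C$.

The points $z_i$ cut the line into intervals on which $S_t$ is constant. Since $-\rho'(z)=\operatorname{sign}(z)\rho(z)$, the number $\sigma_ks$ is the mean of $\operatorname{sign}(\zeta)$ given the interval containing $\zeta$. In particular, $|s|\le1/\sigma_k$. Moreover,
$$\mathbb E_t[Y_ts]=\mathbb E_t[f_t(S_t)s]=\frac{\mathbb E_t[f_t(S_t)\operatorname{sign}(\zeta)]}{\sigma_k}=\langle\nabla F_t(x_t),\mathbf 1_C\rangle .$$
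For the last equality, note that adding $\epsilon\mathbf 1_C$ to $x_t$ is equivalent to replacing the density of $\zeta$ by $\rho(\cdot-\epsilon/\sigma_k)$, and differentiate at $\epsilon=0$.

Thus $\mathbb E_th^k=\Pi_k\nabla F_t(x_t)$. The ranges of the projections are nested, $\Pi_{-1}=0$, and $\Pi_K$ is the identity. So
$$\mathbb E_t\hat g_t=\sum_{k=0}^K(\Pi_k-\Pi_{k-1})\nabla F_t(x_t)=\nabla F_t(x_t).$$

For the second moment, use $s^2\le|s|/\sigma_k$ and average over $\zeta$:
$$\mathbb E_\zeta s^2\le\sigma_k^{-2}\sum_{\text{intervals }(a,b)}|\rho(a)-\rho(b)|\le2\sigma_k^{-2}\sum_{i\in C}\rho(z_i).$$
The density of $\theta_t$ is at most $1$, so the mean of each $\rho(z_i)$ over $\theta_t$ is at most $\sigma_k$. Hence $\mathbb E_ts^2\le2|C|/\sigma_k$. The claims follow because $|h_i^k|\le|s|/|C|$ for $i\in C$, and $h^k$ vanishes outside the free parts. ∎

### A.4 The Cost of Exploration

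**Lemma 8.** *We have*
$$\mathcal R_T\le\mathbb E\sum_{t=1}^T\langle\hat g_t,x_t-v\rangle+\tfrac12\mathcal R_T+\tau+n+1+2\mathcal C .$$

*Proof.* Let $X_t^*=X_t-x_t+v$. On $\mathcal E_t$, both $X_t$ and $X_t^*$ lie in $(0,w_t)^\Omega$. Replacing $f$ by $f_t$ changes each integral by at most $w_tc_t$, so Fact 1 gives
$$I_{w_t}(X_t)-I_{w_t}(X_t^*)\le\langle y(X_t),x_t-v\rangle+2w_tc_t .$$
By (6), Fact 2, Theorem 2 and $I_1(v)=0$, on $\mathcal E_t$ we also have
$$I_{w_t}(X_t^*)\le\sum_{k=0}^K\beta_kI_{m_k}(A_k+R_k)\le\beta_K+\kappa\sum_{k<K}\beta_k\sum_{S\in\mathcal M_k}\Delta(S).$$
Here scale $K$ was bounded using $\Delta\le1$.

The complement of $\mathcal E_t$ contributes at most $1/T$ to $\mathbb E_t\Delta(S_t)$. By (7) and $|y_i|\le1$, it contributes at most $n/T$ in absolute value to $\langle\nabla F_t(x_t),x_t-v\rangle$. Dividing the two displays by $w_t\ge1$ and using Lemma 7,
$$\mathbb E_t\Delta(S_t)\le\mathbb E_t\langle\hat g_t,x_t-v\rangle+\kappa\sum_{k<K}\beta_k\sum_{S\in\mathcal M_k}\Delta(S)+\beta_K+\frac{n+1}T+2c_t .$$

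Each $\xi_s$ is independent of $S_s$, so in every round $\mathbb E\sum_{S\in\mathcal M_k}\Delta(S)\le p_k\mathcal R_T$. Now sum over $t$, and use (4) and $T\kappa\sum_{k<K}\beta_kp_k=K/(2L)\le\frac12$. ∎

### A.5 Refinement of the Partitions

For $0\le k<K$ and $i\in\Omega$, let $q_{t,k,i}$ be the fraction of $Q_k(i)$ that $S_t$ separates from $i$.

**Lemma 9.** *When $S_t$ is appended to $\mathcal M_k$, the uniform distribution on $Q_k(i)$ moves by $q_{t,k,i}$ in total variation. On every sample path,*
$$\sum_{t=1}^Tq_{t,k,i}\mathbf 1\{\xi_t\le p_k\}\le H .$$

*Proof.* Give $i$ the potential $\ln|Q_k(i)|$ if its part is free, and $1+\ln n+\ln|Q_k(i)|$ otherwise. The potential is non-negative and starts below $H$. Write $q=q_{t,k,i}$.

**Case 1: $q<1$.** The new reference set consists of those members of the old one that are not separated from $i$. Whether the part is free does not change. The total variation distance is $q$, and the potential falls by $-\ln(1-q)\ge q$.

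**Case 2: $q=1$.** The reference set of an element in a free part contains that element, and no action separates $i$ from both anchors. So the old reference set is a single anchor, and the new part of $i$ is free. The distance is $1$, and the potential falls by at least $1$. ∎

Next, for $0\le k\le K$, define
$$d_{t,k,i}=\operatorname*{avg}_{j\in Q_{k-1}(i)}|x_{t,i}-x_{t,j}| .$$

**Lemma 10.** *For all $k$ and $i$, $\ \mathbb E\sum_{t=1}^T(d_{t,k,i}+\delta)\le8HT2^{-k}$.*

*Proof.* For $k=0$ each summand is at most $2$. Let $k\ge1$. We first show that the finer lists rarely separate two members of one part of $\mathcal P_{k-1}$.

Fix $l$ with $k\le l<K$ and a pair of elements of $\Omega\cup\{\bot,\top\}$. Consider the rounds in which a set separating the pair is appended to $\mathcal M_l$. In each such round, given everything earlier, that set also enters $\mathcal M_{k-1}$ with probability $\pi=p_{k-1}/p_l$. So the number of these rounds that occur while the pair remains unseparated by $\mathcal M_{k-1}$ exceeds $z$ with probability at most $e^{-\pi z}$.

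Let $G_l$ be the maximum of this number over all pairs. There are at most $2n^2$ pairs, so $\mathbb E\,G_l\le(1+\ln(2n^2))/\pi\le2H/\pi$. Put $G=\sum_{l=k}^{K-1}\beta_lG_l$. Since $\beta_l/\pi=2\beta_k$ and $\kappa\ge2H$,
$$\mathbb E\,G\le4LH\beta_k\le2^{-k}.\tag{8}$$

Now let $j\in Q_{k-1}(i)$. Extend (6) to the anchors by giving $A_l+R_l$ the value $0$ at $\bot$ and $m_l$ at $\top$, so that $X_{t,\bot}=0$ and $X_{t,\top}=w_t$. On $\mathcal E_t$, the values of $A_l+R_l$ at $i$ and $j$:

- are equal for $l<k$;
- differ by at most $G_l+1$ for $k\le l<K$;
- differ by at most $1$ for $l=K$.

As $\sum_{l\ge k}\beta_l\le2^{-k}$, on $\mathcal E_t$ we obtain
$$|x_{t,i}-x_{t,j}|\le|X_{t,i}-X_{t,j}|+G+2^{-k}.$$
Given $X_t$ on this event, $S_t$ separates $i$ and $j$ with probability $|X_{t,i}-X_{t,j}|/w_t$. Multiply the display by the indicator of $\mathcal E_t$, average over $j$, and take expectations. By (8),
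$$\tfrac34\,\mathbb E\,d_{t,k,i}\le\mathbb E[w_tq_{t,k-1,i}]+2\cdot2^{-k}.\tag{9}$$

The variable $\xi_t$ is independent of $w_tq_{t,k-1,i}$. By Lemma 9 and (5),
$$p_{k-1}\mathbb E\sum_tw_tq_{t,k-1,i}=\mathbb E\sum_tw_tq_{t,k-1,i}\mathbf 1\{\xi_t\le p_{k-1}\}\le H\,\mathbb E\,w_{T+1}\le2H .$$
Summing (9) gives $\mathbb E\sum_td_{t,k,i}\le\frac43(4H+2)T2^{-k}$. The claim follows from $\delta\le2^{-k}$ and $H\ge2$. ∎

### A.6 Mirror Descent

**Lemma 11.** $\ \mathbb E\sum_{t=1}^T\langle\hat g_t,x_t-v\rangle\le56L^2Hn\tau$.

*Proof.* First-order optimality of $x_{t+1}$ and the three-point identity for Bregman divergences give
$$\eta\langle\hat g_t,x_t-v\rangle\le\big[D_t(v,x_t)-D_t(v,x_{t+1})\big]+\big[\eta\langle\hat g_t,x_t-x_{t+1}\rangle-D_t(x_{t+1},x_t)\big].\tag{10}$$
With $D_\varphi$ denoting the Bregman divergence of $\varphi$,
$$D_t(x',x)=\sum_{k=0}^K\sum_{i\in\Omega}\operatorname*{avg}_{j\in Q_{k-1}(i)}D_\varphi(x_i'-x_j',\,x_i-x_j).$$

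**Bounding the first bracket.** By Fact 3 and (4), each scalar divergence lies in $[0,3L]$. So $D_1(v,x_1)\le3nL^2$. When a reference distribution moves by $q$ in total variation, its average changes by at most $3Lq$. By Lemma 9, the first brackets sum to at most
$$D_1(v,x_1)+\sum_{t<T}\big(D_{t+1}(v,x_{t+1})-D_t(v,x_{t+1})\big)\le3nL^2(1+H)\le5nL^2H.\tag{11}$$

**Bounding the second bracket.** Let $u=x_{t+1}-x_t$, which vanishes at the anchors. By the symmetry of $\Pi_{k-1}$ and (3),
$$\langle\hat g_t,u\rangle=\sum_{k=0}^K\sum_{i\in\Omega}\operatorname*{avg}_{j\in Q_{k-1}(i)}h_i^k(u_i-u_j).$$
This sum has the same indices and weights as $D_t$. Also, $\eta|h_i^k|\le\sigma_K/\sigma_k\le1$. Applying Fact 3 term by term, the second bracket is at most
$$\eta^2\sum_{k,i}(h_i^k)^2(d_{t,k,i}+\delta).$$
The quantity $d_{t,k,i}$ is determined before round $t$. By Lemmas 7 and 10, and since $2^{-k}/\sigma_k=4\kappa L\Lambda$, the expected sum over rounds is at most
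$$\eta^2n\sum_{k=0}^K\frac2{\sigma_k}\cdot8HT2^{-k}\le64\eta^2L^2Hn\tau^2.\tag{12}$$

Add (11) and (12), divide by $\eta$, and use (4). The result is at most $(40+16)L^2Hn\tau$. ∎

**Remark.** Suppose the computed $x_{t+1}$ is a point of the cube within $T^{-2}$ of the exact minimizer in each coordinate. Apply (10) to the exact minimizer. On $[-1,1]^2$, the derivative of $D_\varphi$ in its second argument is at most $2/\delta$ in absolute value. The inexactness therefore adds at most $4nL2^K/T\le2nL$ to the sum in (11), which is still at most $5nL^2H$.

### A.7 Putting It All Together

By Lemmas 8 and 11,
$$\mathcal R_T\le56L^2Hn\tau+\tfrac12\mathcal R_T+\tau+n+1+2\mathcal C .$$
Since $\mathcal R_T\le T$ is finite, we can rearrange:
$$\mathcal R_T\le112L^2Hn\tau+2(\tau+n+1)+4\mathcal C\le120L^2Hn\tau+4\mathcal C .$$
This proves Theorems 4 and 6. ∎

## Appendix B: Basic Facts

**Fact 1 (Edmonds, 1970; Lovász, 1983).** Let $g$ be submodular. Given $X\in\mathbb R^\Omega$, order the elements so that $X_{i_1}\ge\dots\ge X_{i_n}$, and define the greedy vector by
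$$y_{i_a}(X)=g(\{i_1,\dots,i_a\})-g(\{i_1,\dots,i_{a-1}\}).$$
The function $X\mapsto\langle y(X),X\rangle$ is convex and positively homogeneous, with subgradient $y(X)$ at $X$. For $X\in[0,w]^\Omega$,
$$\int_0^wg(\{X>\theta\})\,d\theta=w\,g(\emptyset)+\langle y(X),X\rangle .$$

**Fact 2.** By Fact 1, for $X\in[0,w]^\Omega$, $X'\in[0,w']^\Omega$ and $c\ge0$,
$$I_{w+w'}(X+X')\le I_w(X)+I_{w'}(X'),\qquad I_{cw}(cX)=c\,I_w(X).$$
In particular, if $A=\sum_{s=1}^m\mathbf 1_{S_s}$, then $\sum_{a=1}^m\Delta(\{A\ge a\})\le\sum_{s=1}^m\Delta(S_s)$.

**Fact 3.** For $z,z'\in[-1,1]$ and $|\gamma|\le1$,
$$0\le D_\varphi(z',z)\le3(K+1),\qquad\gamma(z'-z)-D_\varphi(z',z)\le\gamma^2(|z|+\delta).$$

*Proof.* On $[-1,1]$ we have $|\varphi'|\le\ln(1+2^K)\le(K+1)\ln2$. The first claim follows from $D_\varphi(z',z)\le(z'-z)(\varphi'(z')-\varphi'(z))$.

For the second, let $c=|z|+\delta$ and $a=|z'-z|$. Since $\varphi''(z+s)\ge1/(c+|s|)$, integrating twice gives $D_\varphi(z',z)\ge(c+a)\ln(1+a/c)-a$. Maximizing over $a\ge0$ then bounds the left side by $c(e^{|\gamma|}-1-|\gamma|)\le c\gamma^2$. ∎

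## Appendix C: The Lower Bound

Let $T\ge n^2$ and $\gamma=1/(4\sqrt T)$. Draw $S^*$ uniformly from $2^\Omega$, and let $f(S)=\frac14+\gamma|S\triangle S^*|$ with Bernoulli feedback. This function is modular and takes values in $[\frac14,\frac12]$.

Changing the membership of one element in $S^*$ changes every mean by $\gamma$. The laws of the two transcripts then have Kullback–Leibler divergence at most $\frac{16}3\gamma^2T=\frac13$. By Pinsker's inequality, their total variation distance is below $\frac12$. So any output set misclassifies each element with probability at least $\frac14$, and its expected error is at least $n\gamma/4=n/(16\sqrt T)$.

Applying this to a uniformly random played set gives $\mathcal R_T\ge n\sqrt T/16$ on some instance. For $T<n^2$, the same construction on $\lfloor\sqrt T\rfloor$ of the elements gives $\mathcal R_T=\Omega(T)$.
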